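\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{cite}

\def\*#1{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\rms}[1]{\left\|#1\right\|_{\mathrm{rms}}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{assum}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{example}{Example}
\SetKwInput{KwInit}{Initialization}

\begin{document}

\title{Sharp Communication Error Bounds for S-NEAR-DGD and Exact Convergence with a Fixed Quantizer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The S-NEAR-DGD method of Iakovidou and Wei alternates stochastic gradient steps with $t$ rounds of inexact consensus. For independent, unbiased message errors of variance $\sigma_c^2$, its known mean-square error bound contains a term of order $\kappa^2\sigma_c^2/(1-\beta^2)$, where $\kappa$ is the condition number and $1-\beta$ is the spectral gap. For positive semidefinite consensus matrices we reduce this term to $O(\kappa\sigma_c^2)$, with no dependence on the gap. We also drop unbiasedness and independence. This costs a factor $O(1+\log t)$, which is unavoidable on rings. For arbitrary errors, our constant is exact in the small steplength limit on every such network when $t=1$, and on every vertex-transitive network for all $t$. We then remove the remaining error by noise shaping. With the same quantizer, the same consensus update and no rescaling of messages, the communication error falls to $\kappa\sigma_c^2\exp(-\Omega(\sqrt t))$, and the order $\sqrt t$ is optimal for a natural class of filters. With exact gradients and an increasing number of rounds, the resulting method converges to the solution linearly in the number of gradient evaluations, however coarse the quantizer is.
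\end{abstract}

\section{Introduction}

In sensor networks, robotic teams and distributed learning systems, the data that define an optimization problem are held by many agents, and the links between the agents have limited capacity. The standard model is a connected, undirected network of $n\ge2$ nodes that cooperate to solve
\begin{equation}\label{eq:prob}
\min_{x\in\R^p} f(x)=\sum_{i=1}^n f_i(x),
\end{equation}
where only node $i$ has access to $f_i$. Each node keeps a copy $x_i$ of the decision variable, improves it by local gradient steps, and averages it with the copies of its neighbors.

The NEAR-DGD method~\cite{near} lets the user choose the number $t$ of averaging rounds that follow each gradient step. Iakovidou and Wei~\cite{snear} extended it to stochastic gradients and randomly distorted messages, under the name S-NEAR-DGD. Their main result~\cite[Theorem III.8]{snear} shows linear convergence of the average iterate to a neighborhood of the solution. If all $f_i$ are $\mu$-strongly convex and $L$-smooth, $\kappa=L/\mu$, and the steplength is $\alpha$, the contribution of communication errors to their mean-square bound has order
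\begin{equation}\label{eq:old}
\frac{\kappa^2\sigma_c^2}{1-\beta^2}\left(1+\frac{\beta^{2t}}{\alpha^2\mu^2}\right).
\end{equation}
Here $\sigma_c^2$ bounds the variance of a message error and $1-\beta$ is the spectral gap of the consensus matrix. This bound requires independent, unbiased errors. It grows like $n^2$ on a ring, diverges as $\alpha\to0$, and does not vanish as $t\to\infty$. We determine the true size of the communication error, and then show how to eliminate it without refining the quantizer.

\subsection{Literature review}

\subsubsection{Consensus and optimization with quantized messages}
The consensus update in S-NEAR-DGD is the average-preserving rule of Frasca, Carli, Fagnani and Zampieri~\cite{frasca}, who analyzed it for pure averaging. They computed the disagreement caused by white noise from the spectrum of the consensus matrix, and we use the same computation for unbiased errors. For worst-case errors they added up operator norms, which bounds the disagreement by a logarithm of the inverse gap. Lemma~\ref{lem:comm} below gives the square root of that logarithm.

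In optimization, convergence to a neighborhood under persistent message errors is known for subgradient methods~\cite{nedic}, NEAR-DGD~\cite{nearq}, gradient tracking~\cite{shah}, and decentralized gradient descent and diffusion~\cite{larsson}. Small or diminishing consensus weights make the error tend to zero with a fixed quantizer, at a rate of about $N^{-1/2}$ after $N$ rounds~\cite{qdgd,vasconcelos}. See~\cite{budget} for a recent study of such tuning.

Faster rates are known when messages are rescaled or encoded relative to earlier ones. Transmitting amplified increments gives the rate $O(1/N)$ with stochastic gradients~\cite{zhao}. Quantizers with shrinking cells or with relative error guarantees give linear convergence~\cite{finitebit,lessbit}. We stay in the setting of~\cite{snear}, where a message approximates the current state of the sender at a fixed resolution and the receiver uses it as it arrives.

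Our method combines two familiar devices. One is the feedback of past rounding errors, used in load balancing~\cite{quasi} and decentralized learning~\cite{squeeze}. The other is the averaging of consensus iterates over time~\cite{fang}. The high-order feedback filter that we use was constructed by G\"unt\"urk~\cite{gunturk} for sigma-delta conversion of bandlimited signals.

\subsubsection{Decentralized stochastic gradient methods}
With exact communication, the effects of gradient noise and heterogeneity are bounded in~\cite{koloskova}, in terms of the whole spectrum in~\cite{vogels,takezawa}, and to first order in the steplength in~\cite{versini}. Our bounds contain terms of the same kind, and we claim no novelty for them. Measuring the error in a norm weighted by a resolvent of the consensus matrix is an idea of Vogels, Hendrikx and Jaggi~\cite{vogels}. We show that a suitable norm of this type also absorbs arbitrary message errors, with the best possible constant.

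\subsection{Contributions}

Let $C_\kappa=(\kappa-1)^2/(4\kappa)$. In this summary the consensus matrix is positive semidefinite; the theorems also cover negative eigenvalues.

First, for the unmodified method and every steplength allowed in~\cite{snear}, Theorem~\ref{thm:main} replaces~\eqref{eq:old} by a term of order $\kappa\Gamma_t\sigma_c^2$. The explicit factor $\Gamma_t$ satisfies $\Gamma_1=1$ and $\Gamma_t\le2+\ln t$ on every network. The errors may be deterministic, biased, correlated or chosen adaptively. If they are unbiased, $\Gamma_t$ can be omitted. As $\alpha\to0$, our bound on the limiting error tends to $C_\kappa\Gamma_t\sigma_c^2$. Theorem~\ref{thm:lower} shows that this value is exact on every network for $t=1$, and on vertex-transitive networks for all $t$. It also shows that, even for unbiased errors, no choice of $\alpha$ and $t$ removes the communication error.

Second, we introduce a noise-shaped variant, NS-NEAR-DGD, whose communication error is $\kappa\sigma_c^2\exp(-\Omega(\sqrt t))$ (Theorem~\ref{thm:shaped}). With an increasing number of rounds, its limiting error bound is that of centralized minibatch SGD (Theorem~\ref{thm:plus}). With exact gradients its error after $N$ rounds is $\exp(-\Omega(N^{1/3}))$. The earlier rates known to us for a fixed quantizer without rescaling are polynomial. The filters and the schedule use no information about the network, the objective or the quantizer. Theorem~\ref{thm:limit} shows that the order $\sqrt t$ cannot be improved by other bounded time-invariant filters that average over the last half of the rounds.

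Section~\ref{sec:method} describes the methods, Section~\ref{sec:analysis} contains the analysis, and Section~\ref{sec:conclusion} concludes.

\subsection{Notation}

A bold lowercase letter $\*v\in\R^{np}$ stacks local vectors $v_1,\dots,v_n\in\R^p$, whose average is $\bar v$. An $n\times n$ matrix $\*A$ acts on stacked vectors as $\*A\otimes I_p$, and $\*M=1_n1_n^T/n$. The Euclidean norm is $\|\cdot\|$, and $\rms{\*v}=(\E\|\*v\|^2/n)^{1/2}$. A finite sequence $(h_s)_{s\ge0}$ is identified with the polynomial $h(z)=\sum_sh_sz^s$. We write $\|h\|_1=\sum_s|h_s|$ and denote convolution by $\ast$.

\section{The NS-NEAR-DGD method}\label{sec:method}

We state the assumptions, recall S-NEAR-DGD, and then present the new variant.

\begin{assum}\textbf{(Local functions)}\label{as:f}
Every $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $0<\mu<L$.
\end{assum}

Node-dependent constants are covered by taking $\mu=\min_i\mu_i$ and $L=\max_iL_i$. Some terms in~\cite{snear} use averages of these constants, which can be more favorable when the $\mu_i$ differ widely. Our comparisons refer to common constants.

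\begin{assum}\textbf{(Consensus matrix)}\label{as:W}
The matrix $\*W$ is symmetric and doubly stochastic. Its positive entries are exactly those on the diagonal and on the edges of the network.
\end{assum}

The eigenvalues of $\*W$ satisfy $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-1$. We set
\[
\beta=\max\{|\lambda_2|,|\lambda_n|\},\qquad
\chi=\max\Big\{1,\frac{1-\lambda_n}{1+\lambda_n}\Big\},\qquad
\tau=1-\frac{\operatorname{tr}\*W}{n}\in(0,1).
\]
The number $\chi$ does not measure connectivity. It equals $1$ if $\*W\succeq0$, and it is at most $1/\min_iw_{ii}$ by Gershgorin's theorem.

\subsection{The S-NEAR-DGD method}

At iteration $k$, node $i$ computes $g_{i,k}=\nabla f_i(x_{i,k-1})+\xi_{i,k}$ and sets $x^0_{i,k}=y_{i,k}=x_{i,k-1}-\alpha g_{i,k}$. In round $j=1,\dots,t$ it sends $q^j_{i,k}=\mathcal T_c[x^{j-1}_{i,k}]$ to its neighbors, where $\mathcal T_c$ is the inexact communication operator. The nodes then update
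\begin{equation}\label{eq:cons}
\*x^j_k=\*x^{j-1}_k+(\*W-I)\*q^j_k .
\end{equation}
The iteration ends with $\*x_k=\*x^t_k$. As in~\cite{snear}, this method is called S-NEAR-DGD$^t$.

\begin{assum}\textbf{(Gradient errors)}\label{as:g}
Conditionally on the history up to the end of iteration $k-1$, the errors $\xi_{1,k},\dots,\xi_{n,k}$ have mean zero, are uncorrelated, and have second moments at most $\sigma_g^2$.
\end{assum}

\begin{assum}\textbf{(Communication errors)}\label{as:c}
Let $\eta^j_{i,k}$ be the output minus the input of $\mathcal T_c$ at node $i$ in round $j$ of iteration $k$. Then $\E\|\eta^j_{i,k}\|^2\le\sigma_c^2$.
\end{assum}

We call $\mathcal T_c$ \emph{unbiased} if, in addition, the errors of each round have mean zero and are uncorrelated across nodes, conditionally on everything that precedes the round. The assumptions of~\cite{snear} imply this property. We use it only where we say so.

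\begin{example}\textbf{(Deterministic rounding)}
Rounding each coordinate to the nearest multiple of $1/\Delta$ satisfies Assumption~\ref{as:c} with $\sigma_c^2=p/(4\Delta^2)$. It is biased, so it is not covered by~\cite{snear}.
\end{example}

\subsection{The NS-NEAR-DGD method}

To carry out~\eqref{eq:cons}, a node must know its own message, so it also knows its own past errors. In Algorithm~\ref{alg} it adds a combination of these errors to its state before quantizing, and it ends each iteration with a weighted average of its recent states. The two operations are described by a \emph{feedback filter} $h$ with $h_0=1$ and by a probability vector $\phi$ supported on $\{0,\dots,t\}$. The choice $h(z)=\phi(z)=1$ gives S-NEAR-DGD$^t$.

\begin{algorithm}[ht]
\KwInit{Choose $x_{i,0}\in\R^p$}
\For{$k=1,2,\dots$}{
$x^0_{i,k}\leftarrow y_{i,k}\leftarrow x_{i,k-1}-\alpha g_{i,k}$\\
\For{$j=1,\dots,t$}{
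$\tilde x\leftarrow x^{j-1}_{i,k}+\sum_{s=1}^{j-1}h_s\eta^{j-s}_{i,k}$\\
$q^j_{i,k}\leftarrow\mathcal T_c[\tilde x]$ and $\eta^j_{i,k}\leftarrow q^j_{i,k}-\tilde x$\\
Exchange $q^j_{i,k}$ with the neighbors\\
$x^j_{i,k}\leftarrow x^{j-1}_{i,k}+\sum_{i'=1}^nw_{ii'}q^j_{i',k}-q^j_{i,k}$
}
$x_{i,k}\leftarrow\sum_s\phi_s\,x^{t-s}_{i,k}$
}
\caption{NS-NEAR-DGD at node $i$}\label{alg}
\end{algorithm}

For an integer $r\ge1$, let $s_i=1+6i^2$ for $i=0,\dots,r-1$. The \emph{filters of order $r$} are
\begin{equation}\label{eq:filters}
h(z)=1-\sum_{i=0}^{r-1}\ell_iz^{s_i},\qquad
\ell_i=\prod_{i'\ne i}\frac{s_{i'}}{s_{i'}-s_i},\qquad
\phi(z)=\Big(\frac{1+z+\dots+z^{12r-1}}{12r}\Big)^r .
\end{equation}
This $h$ is G\"unt\"urk's filter~\cite{gunturk}, and $\deg\phi<12r^2$. Order one is ordinary error feedback, $h(z)=1-z$. Order two gives $h(z)=1-\frac76z+\frac16z^7$.

We study two instances. NS-NEAR-DGD$^t$ uses a fixed $t\ge24$ and $r=\lfloor\sqrt{t/24}\rfloor$. NS-NEAR-DGD$^+$ uses $r=k$ and $t=k+12k^2$ at iteration $k$. Table~\ref{tab} compares the guarantees.

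\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
\textbf{Method}&\textbf{Message errors}&\textbf{Order of the communication term}&\textbf{Source}\\
\hline
S-NEAR-DGD$^t$&unbiased&$\kappa^2\sigma_c^2\,(1+\beta^{2t}/(\alpha\mu)^2)/(1-\beta^2)$&\cite{snear}\\
S-NEAR-DGD$^t$&unbiased&$\kappa\sigma_c^2$&Theorem~\ref{thm:main}\\
S-NEAR-DGD$^t$&arbitrary&$\kappa\sigma_c^2\,(1+\log\min\{t,1/(1-\beta)\})$&Theorem~\ref{thm:main}\\
NS-NEAR-DGD$^t$&arbitrary&$\kappa\sigma_c^2\exp(-\Omega(\sqrt t))$&Theorem~\ref{thm:shaped}\\
NS-NEAR-DGD$^+$&arbitrary&$0$&Theorem~\ref{thm:plus}\\
\hline
\end{tabular}
\caption{Contribution of communication errors to the limiting mean-square error when $\*W\succeq0$.}
\label{tab}
\end{table}

\section{Convergence Analysis}\label{sec:analysis}

Throughout this section Assumptions~\ref{as:f}--\ref{as:c} hold and $0<\alpha\le2/(\mu+L)$. Let $x^\star$ solve~\eqref{eq:prob}, and define
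\[
a=\frac{\alpha(\mu+L)}2\in(0,1],\qquad
\nu=\frac{\kappa-1}{\kappa+1},\qquad
\rho=1-a+a\nu^2=1-\frac{2\alpha\mu L}{\mu+L}.
\]
Then $C_\kappa=\nu^2/(1-\nu^2)$. Since $\rho\ge\nu^2$, we have $C_\kappa/\rho\le C_\kappa+1\le\kappa$. We also write
\[
d_{i,k}=x_{i,k}-x^\star,\qquad R_k=\rms{\*d_k},\qquad b_i=\nabla f_i(x^\star),\qquad\zeta=\rms{\*b}.
\]
Optimality of $x^\star$ gives $\*M\*b=0$.

\subsection{Preliminaries}

Fix orthonormal eigenvectors $o_1=1_n/\sqrt n,o_2,\dots,o_n$ of $\*W$. The $l$-th \emph{mode} of a stacked vector $\*v$ is $\hat v_l=\sum_i[o_l]_iv_i\in\R^p$. Thus $\sum_l\|\hat v_l\|^2=\|\*v\|^2$ and $\hat v_1=\sqrt n\,\bar v$. By Assumption~\ref{as:g}, every mode of $\boldsymbol\xi_k$ has second moment at most $\sigma_g^2$.

We need four lemmas. The first gives the error recursion, the second bounds the communication error in it, the third concerns the filters, and the fourth provides a function for the lower bounds.

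\begin{lem}\textbf{(Error recursion)}\label{lem:rec}
Let $N_i(x)=x-x^\star-\frac2{\mu+L}(\nabla f_i(x)-b_i)$. Then $\|N_i(x)\|\le\nu\|x-x^\star\|$. Moreover, with $z_{i,k}=(1-a)d_{i,k}+aN_i(x_{i,k})$, the iterates of Algorithm~\ref{alg} satisfy
\begin{equation}\label{eq:rec}
\*d_k=\*P\big(\*z_{k-1}-\alpha\*b-\alpha\boldsymbol\xi_k\big)+\*e_k,
\end{equation}
where, with the convention $\boldsymbol\eta_k^j=0$ for $j\le0$,
\begin{equation}\label{eq:e}
\*P=\sum_s\phi_s\*W^{t-s},\qquad
\*e_k=\sum_{j=0}^{t-1}\*W^j(\*W-I)(\phi\ast h\ast\boldsymbol\eta_k)^{t-j}.
\end{equation}
\end{lem}

\begin{proof}
Put $d=x-x^\star$ and $g=\nabla f_i(x)-b_i$. By~\cite[Theorem 2.1.12]{nesterov}, $(\mu+L)\langle g,d\rangle\ge\mu L\|d\|^2+\|g\|^2$. Expanding the square gives $\|N_i(x)\|^2\le(1-4\mu L/(\mu+L)^2)\|d\|^2=\nu^2\|d\|^2$.

By the definition of $N_i$, we have $y_{i,k}-x^\star=z_{i,k-1}-\alpha b_i-\alpha\xi_{i,k}$. The messages are $\*q^j_k=\*x^{j-1}_k+(h\ast\boldsymbol\eta_k)^j$, so~\eqref{eq:cons} yields
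\[
\*x^j_k=\*W^j\*y_k+\sum_{j'\ge0}\*W^{j'}(\*W-I)(h\ast\boldsymbol\eta_k)^{j-j'} .
\]
Take $j=t-s$, average with the weights $\phi_s$, and use $\*P1_n=1_n$.
\end{proof}

For $|\lambda|<1$, $0\le j<t$, and a probability vector $m=(m_2,\dots,m_n)$, define
\begin{equation}\label{eq:Gamma}
\pi_j(\lambda)=\frac{(1-\lambda)|\lambda|^j}{1-|\lambda|^t},\qquad
S_j(m)=\Big(\sum_{l\ge2}m_l\pi_j(\lambda_l)^2\Big)^{1/2},\qquad
\Gamma_t=\max_m\Big(\sum_{j=0}^{t-1}S_j(m)\Big)^2,
\end{equation}
where $0^0=1$.

\begin{lem}\textbf{(Communication error)}\label{lem:comm}
Let $\boldsymbol\epsilon^1,\dots,\boldsymbol\epsilon^t$ be arbitrary random vectors with $\rms{\boldsymbol\epsilon^j}\le\sigma$, and let $\*e=\sum_{j=0}^{t-1}\*W^j(\*W-I)\boldsymbol\epsilon^{t-j}$. Then $\hat e_1=0$ and
\begin{equation}\label{eq:comm}
\frac1n\sum_{l\ge2}\frac{\E\|\hat e_l\|^2}{(1-|\lambda_l|^t)^2}\le\Gamma_t\sigma^2 .
\end{equation}
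Furthermore, $\Gamma_1=\chi^2$ and
\begin{equation}\label{eq:Gbound}
1\le\Gamma_t\le\chi^2\Big(2+\ln\min\Big\{t,\Big\lceil\frac1{1-\beta}\Big\rceil\Big\}\Big).
\end{equation}
\end{lem}

\begin{proof}
The factor $\*W-I$ annihilates the first mode. For $l\ge2$, let
\[
u_l=\frac{\hat e_l}{1-|\lambda_l|^t}=\sum_j\pm\pi_j(\lambda_l)\hat\epsilon_l^{\,t-j},
\]
where the signs are deterministic. Denote the left side of~\eqref{eq:comm} by $U^2$. If $U>0$, put $m_l=\E\|u_l\|^2/(nU^2)$. The Cauchy--Schwarz inequality, applied separately for each $j$, gives
\[
U^2=\sum_j\frac1n\sum_{l\ge2}\pm\pi_j(\lambda_l)\,\E\langle u_l,\hat\epsilon_l^{\,t-j}\rangle
\le\sum_jU\,S_j(m)\,\sigma\le U\sqrt{\Gamma_t}\,\sigma .
\]
This proves~\eqref{eq:comm}.

Next, $\sum_j\pi_j(\lambda_l)=(1-\lambda_l)/(1-|\lambda_l|)\in[1,\chi]$, and the value $\chi$ is attained at $l=n$. Hence $\Gamma_1=\chi^2$ and $\Gamma_t\ge1$. Since $\pi_j(\lambda_l)$ is nonincreasing in $j$,
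\[
\sum_j(2j+1)\pi_j(\lambda_l)^2\le\sum_j\pi_j(\lambda_l)\Big(\pi_j(\lambda_l)+2\sum_{j'<j}\pi_{j'}(\lambda_l)\Big)=\Big(\sum_j\pi_j(\lambda_l)\Big)^2\le\chi^2 .
\]
Let $J$ be the minimum in~\eqref{eq:Gbound}. For every $m$,
\[
\Big(\sum_{j<J}S_j(m)\Big)^2\le\Big(\sum_{j<J}\frac1{2j+1}\Big)\sum_{j<J}(2j+1)S_j(m)^2\le\chi^2\Big(1+\frac12\ln J\Big).
\]
If $J\le j<t$, then $j/(j+1)\ge\beta$, so $(1-x)x^j$ is increasing on $[0,\beta]$. Therefore $S_j(m)\le\chi(1-\beta)\beta^j/(1-\beta^t)$. When such indices exist, their total contribution is at most $\chi\beta^J\le\chi/\eu$. The upper bound in~\eqref{eq:Gbound} follows because $(1+1/\eu)^2<2$.
\end{proof}

The properties of $h$ in the next lemma are due to G\"unt\"urk~\cite{gunturk}. We include a proof, together with the estimate for our finite window $\phi$.

\begin{lem}\textbf{(Noise-shaping filters)}\label{lem:filter}
The filters~\eqref{eq:filters} satisfy $\|h\|_1<3$ and $\|\phi\ast h\|_1\le\eu^{-r}$.
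\end{lem}

\begin{proof}
Let $r'=r-1$ and $x=\pi/\sqrt6$. The product formula for $\sinh$ gives
\[
\Pi:=\prod_{i=0}^{r'}s_i=6^{r'}(r'!)^2\prod_{i=1}^{r'}\Big(1+\frac1{6i^2}\Big)\le6^{r'}(r'!)^2\,\frac{\sinh x}x .
\]
The product $\prod_{i'\ne i}|s_{i'}-s_i|$ equals $6^{r'}(r'!)^2$ for $i=0$. For $i\ge1$ it equals $6^{r'}(r'-i)!(r'+i)!/2\ge6^{r'}(r'!)^2/2$. Hence
\[
\sum_i|\ell_i|\le\frac{\sinh x}x\Big(1+2\sum_{i\ge1}\frac1{1+6i^2}\Big)=\frac{\sinh x}x\,x\coth x=\cosh x<2,
\]
which proves the first claim.

The $\ell_i$ are the values at $0$ of the Lagrange basis polynomials for the points $s_i$. Thus $\sum_sh_sQ(s)=0$ for every polynomial $Q$ of degree less than $r$, and $h(z)=(1-z)^rg(z)$ for a polynomial $g$ with $g(0)=1$. Multiplying a nonzero polynomial by $1-z$ adds at least one sign change to its coefficients, as in Descartes' rule of signs. Since $h$ has only $r+1$ nonzero coefficients, those of $g$ are nonnegative. Any two monic polynomials of degree $r$ have the same sum against $(h_s)$, so
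\[
(-1)^rr!\,g(1)=h^{(r)}(1)=\sum_sh_s\prod_{i=0}^{r-1}(s-i)=\sum_sh_s\prod_{i=0}^{r-1}(s-s_i)=(-1)^r\Pi .
\]
It follows that $\|g\|_1=\Pi/r!$. Finally, $\phi(z)h(z)=g(z)\big((1-z^{12r})/(12r)\big)^r$. Using $(\sinh x)/x<1.3$ and $r!\le\eu\,r^{r+1/2}\eu^{-r}$, we obtain
\[
\|\phi\ast h\|_1\le\frac{\Pi}{r!\,(6r)^r}\le\frac{1.3}6\cdot\frac{r!}{r^{r+2}}\le\eu^{-r}.\qedhere
\]
\end{proof}

The last lemma describes a function for which disagreement in some coordinates causes a drift in another. Drift caused by a change of curvature is also the mechanism behind the lower bounds for local SGD in~\cite{glasgow}.

\begin{lem}\textbf{(A worst-case function)}\label{lem:cone}
Write $x=(u,v)\in\R\times\R^{p-1}$ with $p\ge2$. There is a function $f_\circ$ satisfying Assumption~\ref{as:f}, with minimizer $0$, such that $N(x)=x-\frac2{\mu+L}\nabla f_\circ(x)$ has the following properties.
\begin{enumerate}
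\item[(a)] If $u\ge0$, the first coordinate of $N(x)$ is at least $\nu^2u+\nu\sqrt{1-\nu^2}\,\|v\|$.
\item[(b)] If $u=\sqrt{C_\kappa}\,\|v\|$, then $N(x)=(u,0)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\vartheta=\arccos\nu$, and let $\mathcal K$ be the convex cone of vectors whose angle with the positive $u$-axis is at most $\vartheta/2$. Define
\[
f_\circ(x)=\frac\mu2\|x\|^2+\frac{L-\mu}2\operatorname{dist}(x,\mathcal K)^2 .
\]
Half the squared distance to $\mathcal K$ is convex and has the $1$-Lipschitz gradient $x-\operatorname{proj}_{\mathcal K}x$. Hence Assumption~\ref{as:f} holds and $N(x)=\nu(2\operatorname{proj}_{\mathcal K}x-x)$.

Suppose $x\ne0$ makes the angle $\varphi\in[0,\pi/2]$ with the axis. If $\varphi>\vartheta/2$, then $N(x)/\nu$ is the reflection of $x$ in the nearest boundary ray of $\mathcal K$. It has norm $\|x\|$ and first coordinate
\[
\|x\|\cos(\vartheta-\varphi)=\nu u+\sqrt{1-\nu^2}\,\|v\|.
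\]
If $\varphi\le\vartheta/2$, then $N(x)/\nu=x$ and $\cos\varphi\ge\cos(\vartheta-\varphi)$. This proves (a). In case (b) we have $\varphi=\vartheta$, so $N(x)=(\nu\|x\|,0)=(u,0)$.
\end{proof}

\subsection{Main Analysis}

We first prove a one-step inequality in a weighted norm (Lemma~\ref{lem:step}). It yields the bounds for S-NEAR-DGD$^t$ in Theorem~\ref{thm:main} and Corollary~\ref{cor:local}, and Theorem~\ref{thm:lower} gives the corresponding lower bounds. We then turn to the noise-shaped methods.

For real $t>0$, the network effects of heterogeneity and gradient noise are collected in
\begin{equation}\label{eq:H}
H_t=\alpha\Big(\frac{\beta^t\zeta}{1-\beta^t}+2\sigma_g\sqrt{G_t}\Big),\qquad
G_t=\frac1n\sum_{l\ge2}\frac{|\lambda_l|^{2t}}{1-|\lambda_l|^t}\le\frac{\beta^{2t}}{1-\beta^t}.
\end{equation}
The quantity $H_t$ does not involve $\sigma_c$, and it tends to zero as $\alpha\to0$ or $t\to\infty$. Let $P_l$ be the eigenvalue of $\*P$ for the eigenvector $o_l$, and let $\beta_l=|P_l|$. In particular $\beta_1=1$.

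\begin{lem}\textbf{(Weighted one-step bound)}\label{lem:step}
Suppose that $t'>0$ and $U\ge0$ satisfy
\begin{equation}\label{eq:U}
\beta_l\le|\lambda_l|^{t'}\ \ (l\ge2),\qquad
\frac1n\sum_{l\ge2}\frac{\E\|\hat e_{l,k}\|^2}{(1-\beta_l)^2}\le U^2\ \ (k\ge1).
\end{equation}
For $c\in(0,1]$, define $\omega_l=c/(1-(1-c)\beta_l)$ and $V_k=\frac1n\sum_l\omega_l\E\|\hat d_{l,k}\|^2$. Then
\begin{equation}\label{eq:step}
V_k\le\frac1n\sum_l\big((1-a)\omega_l\beta_l+a\nu^2\big)\E\|\hat d_{l,k-1}\|^2+\frac{\alpha^2\sigma_g^2}n+c\,(U+H_{t'})^2 .
\end{equation}
For S-NEAR-DGD$^t$ with unbiased $\mathcal T_c$, inequality~\eqref{eq:step} also holds with $t'=t$ and $U=\sqrt{\chi\tau}\,\sigma_c$.
\end{lem}

\begin{proof}
The weights satisfy
\begin{equation}\label{eq:weights}
\omega_1=1,\qquad\omega_l\le1,\qquad\omega_l(1-\beta_l)\le c .
\end{equation}
Abbreviate $\*z=\*z_{k-1}$, $\boldsymbol\xi=\boldsymbol\xi_k$ and $\*e=\*e_k$. Assumption~\ref{as:g} gives $\E\langle\hat z_l,\hat\xi_l\rangle=0$. Since $\hat b_1=\hat e_1=0$, the first mode of~\eqref{eq:rec} satisfies $\E\|\hat d_{1,k}\|^2\le\E\|\hat z_1\|^2+\alpha^2\sigma_g^2$.

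For $l\ge2$, put $u_l=(\hat e_l-\alpha P_l\hat b_l)/(1-\beta_l)$. Then
\[
\hat d_{l,k}=P_l\hat z_l+(1-\beta_l)u_l-\alpha P_l\hat\xi_l .
\]
The first two terms form a convex combination of $\pm\hat z_l$ and $u_l$. The vector $u_l$ may be correlated with $\hat\xi_l$, so we keep their inner product:
\begin{align*}
\E\|\hat d_{l,k}\|^2
&\le\beta_l\E\|\hat z_l\|^2+(1-\beta_l)\big(\E\|u_l\|^2-2\alpha P_l\E\langle u_l,\hat\xi_l\rangle\big)+\alpha^2\beta_l^2\sigma_g^2\\
&\le\beta_l\E\|\hat z_l\|^2+(1-\beta_l)\Big(\E\|u_l-\alpha P_l\hat\xi_l\|^2+\frac{\alpha^2\beta_l^2\sigma_g^2}{1-\beta_l}\Big).
\end{align*}
By Minkowski's inequality and~\eqref{eq:U}, the sum of the last bracket over $l\ge2$, divided by $n$, is at most
\[
\Big(U+\frac{\alpha\beta^{t'}\zeta}{1-\beta^{t'}}+\alpha\sigma_g\sqrt{G_{t'}}\Big)^2+\alpha^2\sigma_g^2G_{t'}\le(U+H_{t'})^2 .
\]
We multiply the bound for mode $l$ by $\omega_l/n$, sum over all modes, and apply~\eqref{eq:weights}. This gives
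\[
V_k\le\frac1n\sum_l\omega_l\beta_l\E\|\hat z_l\|^2+\frac{\alpha^2\sigma_g^2}n+c\,(U+H_{t'})^2 .
\]
Let $\hat N_l$ be the modes of the vector that stacks the $N_i(x_{i,k-1})$. By convexity, $\|\hat z_l\|^2\le(1-a)\|\hat d_{l,k-1}\|^2+a\|\hat N_l\|^2$. Since $\omega_l\beta_l\le1$, Lemma~\ref{lem:rec} gives $\sum_l\omega_l\beta_l\|\hat N_l\|^2\le\nu^2\sum_l\|\hat d_{l,k-1}\|^2$. This proves~\eqref{eq:step}.

In the unbiased case, $\*e$ has mean zero given $\*y_k$, and $\*d_k-\*e$ is a function of $\*y_k$. We may therefore apply the preceding argument to $\*d_k-\*e$ with $U=0$, and add $\frac1n\sum_l\omega_l\E\|\hat e_l\|^2$. Errors from different rounds or nodes are uncorrelated, so
\[
\omega_l\E\|\hat e_l\|^2\le\omega_l\sigma_c^2(1-\lambda_l)^2\sum_{j<t}\lambda_l^{2j}
\le c\,\sigma_c^2(1-\lambda_l)\frac{1+|\lambda_l|^t}{1+\lambda_l}\le c\,\chi\sigma_c^2(1-\lambda_l).
\]
The average of $1-\lambda_l$ is $\tau$, and $\chi\tau\sigma_c^2+H_t^2\le(\sqrt{\chi\tau}\,\sigma_c+H_t)^2$.
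\end{proof}

\begin{thm}\textbf{(Convergence of S-NEAR-DGD$^t$)}\label{thm:main}
For every $t\ge1$ and $k\ge0$, the average iterate of S-NEAR-DGD$^t$ satisfies
\begin{equation}\label{eq:main}
\E\|\bar x_k-x^\star\|^2\le\rho^kR_0^2+\frac{\alpha\sigma_g^2}{n\mu}+\frac{C_\kappa}\rho\Big(\sqrt{\Gamma_t}\,\sigma_c+H_t\Big)^2,
\end{equation}
where $\Gamma_t$ is defined in~\eqref{eq:Gamma} and bounded in~\eqref{eq:Gbound}, and $H_t$ is defined in~\eqref{eq:H}. If $\mathcal T_c$ is unbiased, then $\Gamma_t$ may be replaced by $\chi\tau$.
\end{thm}

\begin{proof}
Here $\beta_l=|\lambda_l|^t$. By Lemma~\ref{lem:comm}, condition~\eqref{eq:U} holds with $t'=t$ and $U=\sqrt{\Gamma_t}\,\sigma_c$. In the unbiased case we use $U=\sqrt{\chi\tau}\,\sigma_c$ in~\eqref{eq:step} instead.

Choose $c=a\nu^2/\rho\in(0,1]$. Then $1-a=\rho(1-c)$, and every coefficient in~\eqref{eq:step} becomes
\[
(1-a)\omega_l\beta_l+a\nu^2=\rho\big((1-c)\omega_l\beta_l+c\big)=\rho\,\omega_l .
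\]
Hence $V_k\le\rho V_{k-1}+\alpha^2\sigma_g^2/n+c(U+H_t)^2$. We iterate this inequality and use
\[
\E\|\bar x_k-x^\star\|^2\le V_k,\qquad V_0\le R_0^2,\qquad
\frac{\alpha^2}{1-\rho}\le\frac\alpha\mu,\qquad\frac c{1-\rho}=\frac{C_\kappa}\rho .\qedhere
\]
\end{proof}

The factor $1/(1-\beta^2)$ in~\eqref{eq:old} disappears for a simple reason. A mode with eigenvalue $\lambda$ near $1$ retains an error for about $1/(1-\lambda)$ rounds, but update~\eqref{eq:cons} multiplies each error entering that mode by $1-\lambda$. The weights $\omega_l$ preserve this cancellation through the nonlinear gradient step. Unlike~\eqref{eq:old}, the bound~\eqref{eq:main} is linear in $\kappa$ and stays finite as $\alpha\to0$.

A different choice of $c$ controls the local iterates.

\begin{cor}\textbf{(Convergence of local iterates)}\label{cor:local}
For S-NEAR-DGD$^t$ and every $K\ge1$,
\[
\frac1{nK}\sum_{k=0}^{K-1}\sum_{i=1}^n\E\|x_{i,k}-x^\star\|^2\le\frac{R_0^2}{(1-\rho)K}+\frac{\alpha\sigma_g^2}{n\mu}+(C_\kappa+1)\Big(\sqrt{\Gamma_t}\,\sigma_c+H_t\Big)^2 .
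\]
If $\mathcal T_c$ is unbiased, then $\Gamma_t$ may be replaced by $\chi\tau$.
\end{cor}

\begin{proof}
Take $U$ as in the previous proof and $c=a$. Then $(1-a)\omega_l\beta_l+a\nu^2=\omega_l-(1-\rho)$, so
\[
V_k\le V_{k-1}-(1-\rho)R_{k-1}^2+\frac{\alpha^2\sigma_g^2}n+a(U+H_t)^2 .
\]
Sum over $k=1,\dots,K$ and use $a/(1-\rho)=C_\kappa+1$.
\end{proof}

We call $\*W$ \emph{walk-regular} if each of its powers has a constant diagonal. This holds whenever $\*W$ is invariant under a transitive group of permutations of the nodes, as for the usual weights on rings, tori and hypercubes.

\begin{thm}\textbf{(Lower bounds for S-NEAR-DGD)}\label{thm:lower}
Fix $\mu$, $L$, $\sigma_c$ and $\*W$. There are instances with exact gradients that have the following properties.
\begin{enumerate}
\item[(i)] The functions are quadratic, $p=3$, and $\mathcal T_c$ is a fixed deterministic map. For all $\alpha$, $t$ and $k$,
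\[
\|\bar x_k-x^\star\|^2=C_\kappa\sigma_c^2 .
\]
\item[(ii)] The functions are identical, $p=2$, and $\mathcal T_c$ adds independent, identically distributed noise of mean zero. For every $\alpha$ and every schedule of consensus rounds $t(k)\ge1$,
\[
\liminf_{k\to\infty}\E\|\bar x_k-x^\star\|^2\ge C_\kappa\tau^2\sigma_c^2 .
\]
\item[(iii)] If $\*W$ is walk-regular, then for each $\alpha$ and $t$ there is an instance with identical functions and $p=n+1$ such that, for all $k$,
\[
\|\bar x_k-x^\star\|^2\ge\Big(\frac{1-\beta^t}{1-(1-a)\beta^t}\Big)^2C_\kappa\Gamma_t\sigma_c^2 .
\]
\end{enumerate}
\end{thm}

\begin{proof}
(i) Let $v^\circ_1,\dots,v^\circ_n\in\R^2$ be unit vectors with sum zero. Put $u=\sqrt{C_\kappa}\,\sigma_c$ and $x_{i,0}=(u,\sigma_cv_i^\circ)$, so that $\|x_{i,0}\|=u/\nu$. Let $\*Q_i$ be a symmetric orthogonal matrix that maps $x_{i,0}$ to $(u/\nu,0)$, and define
\[
f_i(x)=\frac{\mu+L}4(x-x_{i,0})^T(I-\nu\*Q_i)(x-x_{i,0}).
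\]
The eigenvalues of the Hessian lie in $\{\mu,L\}$. Also $\nabla f_i(0)=-\frac{\mu+L}2(0,\sigma_cv^\circ_i)$, so $x^\star=0$. Let $\mathcal T_c$ map the closed ball of radius $\sigma_c$ around $(u,0)$ to its center and fix all other points. Each node starts at its own minimizer and all messages coincide. No node ever moves, so $\bar x_k=(u,0)$.

(ii) Take $f_i=f_\circ$ from Lemma~\ref{lem:cone} and $\*x_0=0$. Let $\mathcal T_c$ add $\pm\sigma_c$ to the second coordinate, with independent uniform signs. Write $x_{i,k}=(u_{i,k},v_{i,k})$. By~\eqref{eq:rec} and Lemma~\ref{lem:cone}(a), every $u_{i,k}$ is nonnegative.

For $k\ge1$, the last sign drawn by node $i$ contributes $\pm(1-w_{ii})\sigma_c$ to $v_{i,k}$, and it is independent of the remaining terms. Hence $\E|v_{i,k}|\ge(1-w_{ii})\sigma_c$. Averaging~\eqref{eq:rec} over the nodes and applying Lemma~\ref{lem:cone}(a) gives
\[
\E\bar u_{k+1}\ge\rho\,\E\bar u_k+a\nu\sqrt{1-\nu^2}\,\tau\sigma_c .
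\]
Thus $\liminf_k\E\bar u_k\ge\sqrt{C_\kappa}\,\tau\sigma_c$, and Jensen's inequality gives the claim.

(iii) Take $f_i=f_\circ$ on $\R\times\R^n$. Let $m$ attain the maximum in~\eqref{eq:Gamma}, and write $S_j=S_j(m)$. Averaging $m$ over equal eigenvalues does not change any $S_j$. We may therefore assume that $nm_l=\psi(\lambda_l)^2$ for a function $\psi$ with $\psi(1)=0$.

For a function $g$ on $\{\lambda_2,\dots,\lambda_n\}$, let $[g]$ be the stacked vector whose $i$-th block is the $i$-th row of the matrix $(g\psi)(\*W)$. The square of this matrix is a polynomial in $\*W$, so it has a constant diagonal. Consequently, every block of $[g]$ has squared norm $\sum_lm_lg(\lambda_l)^2$.

Let $\varsigma(\lambda)\in\{-1,1\}$ be the sign of $\lambda$, with $\varsigma(0)=1$. Choose $\boldsymbol\eta_k^{t-j}$ to have $u$-part zero and $v$-part $-(\sigma_c/S_j)[\varsigma^{kt-j}\pi_j]$, or to be zero if $S_j=0$. Each local error has norm at most $\sigma_c$. By~\eqref{eq:e}, the $v$-part of $\*e_k$ is
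\[
\big[\varsigma^{kt}(1-|\lambda|^t)g_0\big],\qquad\text{where}\quad g_0=\sigma_c\sum_{j:S_j>0}\frac{\pi_j^2}{S_j}.
\]
Put $g=g_0\,(1-|\lambda|^t)/(1-(1-a)|\lambda|^t)$ and $\delta=(\sum_lm_lg(\lambda_l)^2)^{1/2}$. Start with all $u$-coordinates equal to $\sqrt{C_\kappa}\,\delta$ and with $v$-part $[g]$.

We claim that the $u$-coordinates never change and that the $v$-part of $\*x_k$ is $[\varsigma^{kt}g]$. If this holds at iteration $k-1$, then Lemma~\ref{lem:cone}(b) applies at every node. The claim at iteration $k$ then follows from~\eqref{eq:rec} and the identity $(1-a)|\lambda|^tg+(1-|\lambda|^t)g_0=g$. Therefore $\|\bar x_k-x^\star\|^2\ge C_\kappa\delta^2$. Finally,
\[
\delta\ge\sum_lm_lg(\lambda_l)\ge\frac{1-\beta^t}{1-(1-a)\beta^t}\sum_lm_lg_0(\lambda_l),\qquad
\sum_lm_lg_0(\lambda_l)=\sigma_c\sum_jS_j=\sqrt{\Gamma_t}\,\sigma_c .\qedhere
\]
\end{proof}

If we let $k\to\infty$ and then $\alpha\to0$, the right side of~\eqref{eq:main} tends to $C_\kappa\Gamma_t\sigma_c^2$. By part (i), this constant is exact for $t=1$ and every $\*W\succeq0$. By part (iii), it is exact for every $t$ and every walk-regular $\*W$. Part (ii) matches the unbiased version of the limit within the factor $\chi/\tau$. The next example shows that the logarithm in~\eqref{eq:Gbound} does occur.

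\begin{example}\textbf{(Ring)}
On a ring with $w_{ii}=1/2$ and edge weights $1/4$, we have $\chi=1$ and $\tau=1/2$. The eigenvalues of $I-\*W$ are $\sin^2(\pi l/n)$. Let $J=\lfloor\log_4\min\{t,n^2/\pi^2\}\rfloor$, and suppose $J\ge1$.

Doubling $l$ multiplies $\sin^2(\pi l/n)$ by at most $4$. Hence, for each $i=1,\dots,J$, some eigenvalue of $\*W$ satisfies $4^{-i-1}<1-\lambda\le4^{-i}$. For this eigenvalue, $\pi_j(\lambda)\ge4^{-i-1}/\eu$ whenever $4^{i-1}\le j<4^i$. Taking $m$ uniform on these $J$ eigenvalues gives $\sum_jS_j(m)\ge3\sqrt J/(16\eu)$. Together with~\eqref{eq:Gbound}, this shows that $\Gamma_t=\Theta(1+\log\min\{t,n\})$.

As $\alpha\to0$, the worst-case limiting error on the ring is therefore $\Theta(C_\kappa\sigma_c^2)$ for unbiased errors and $\Theta(C_\kappa\sigma_c^2(1+\log\min\{t,n\}))$ for arbitrary errors. In the second case, additional consensus rounds increase the worst-case error. The earlier bound~\eqref{eq:old} is at least of order $\kappa^2n^2\sigma_c^2$.
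\end{example}

Theorem~\ref{thm:lower} shows that the communication error can be removed only by changing the method. Noise shaping is enough.

\begin{thm}\textbf{(Convergence of NS-NEAR-DGD$^t$)}\label{thm:shaped}
Let $t\ge24$ and $r=\lfloor\sqrt{t/24}\rfloor$. For every $k\ge0$, NS-NEAR-DGD$^t$ satisfies
\[
\E\|\bar x_k-x^\star\|^2\le\rho^kR_0^2+\frac{\alpha\sigma_g^2}{n\mu}+\frac{C_\kappa}\rho\Big(2\eu^{-r}\sqrt{\Gamma_t}\,\sigma_c+H_{t/2}\Big)^2 .
\]
Moreover, every message satisfies $\E\|q^j_{i,k}-x^{j-1}_{i,k}\|^2\le9\sigma_c^2$.
\end{thm}

\begin{proof}
By Minkowski's inequality and Lemma~\ref{lem:filter}, $\rms{(\phi\ast h\ast\boldsymbol\eta_k)^j}\le\eu^{-r}\sigma_c$ for all $j$. Since $\deg\phi<12r^2\le t/2$, we have $\beta_l\le|\lambda_l|^{t/2}$, and hence $1-\beta_l\ge(1-|\lambda_l|^t)/2$. Lemma~\ref{lem:comm}, applied to~\eqref{eq:e}, gives~\eqref{eq:U} with $t'=t/2$ and $U=2\eu^{-r}\sqrt{\Gamma_t}\,\sigma_c$. The first claim now follows from Lemma~\ref{lem:step} with $c=a\nu^2/\rho$, as in the proof of Theorem~\ref{thm:main}. The second follows from $q^j_{i,k}-x^{j-1}_{i,k}=(h\ast\eta_{i,k})^j$ and $\|h\|_1<3$.
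\end{proof}

The second claim holds for filters of every order. It shows that the gain in accuracy does not come from amplifying the transmitted signal. We next let the order grow with the iteration count.

\begin{thm}\textbf{(Convergence of NS-NEAR-DGD$^+$)}\label{thm:plus}
Let $\theta=\max\{1-\alpha\mu,\beta,1/\eu\}$ and
\[
D=\alpha(\zeta+\sigma_g)+\chi\sigma_c\sqrt{2+\ln\lceil1/(1-\beta)\rceil}.
\]
For every $k\ge0$, the local iterates of NS-NEAR-DGD$^+$ satisfy
\[
\Big(\frac1n\sum_{i=1}^n\E\|x_{i,k}-x^\star\|^2\Big)^{1/2}\le\theta^k(R_0+kD)+F,\qquad
\text{where}\quad F^2=\frac{\alpha\sigma_g^2}{n\mu(2-\alpha\mu)} .
\]
\end{thm}

\begin{proof}
Let $\*P_k$ be the matrix in~\eqref{eq:e} at iteration $k$. It is an average of powers of $\*W$ with exponents at least $k$, so $\|\*P_k\|\le1$ and $\|\*P_k-\*M\|\le\beta^k$. Using $\*M\*b=0$, we rewrite~\eqref{eq:rec} as
\[
\*d_k=\big(\*P_k\*z_{k-1}-\alpha\*M\boldsymbol\xi_k\big)+\big(\*e_k-\alpha(\*P_k-\*M)(\*b+\boldsymbol\xi_k)\big).
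\]
Lemmas~\ref{lem:comm} and~\ref{lem:filter} give $\rms{\*e_k}\le\eu^{-k}\sqrt{\Gamma_{k+12k^2}}\,\sigma_c$. By~\eqref{eq:Gbound}, the second bracket therefore has rms norm at most $\theta^kD$.

The two terms in the first bracket are uncorrelated. Lemma~\ref{lem:rec} gives $\rms{\*z_{k-1}}\le(1-a+a\nu)R_{k-1}=(1-\alpha\mu)R_{k-1}$. Hence
\[
R_k\le\sqrt{(1-\alpha\mu)^2R_{k-1}^2+\alpha^2\sigma_g^2/n}+\theta^kD .
\]
We have $F^2=(1-\alpha\mu)^2F^2+\alpha^2\sigma_g^2/n$. Thus, if $R_{k-1}\le F+\delta$ with $\delta\ge0$, the triangle inequality in $\R^2$ bounds the square root by $F+(1-\alpha\mu)\delta$. The theorem follows by induction.
\end{proof}

The limiting bound $F^2$ depends on neither $\sigma_c$ nor $\*W$. It equals the stationary mean-square error of centralized SGD with batch size $n$ on $\mu\|x\|^2/2$. It cannot be lowered, because $\bar x_k$ follows that same recursion when every $f_i$ equals $\mu\|x\|^2/2$. In contrast, the limit in~\cite[Theorem III.10]{snear} retains a term of order $\kappa^2\sigma_c^2/(1-\beta^2)$.

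The first $k$ iterations use at most $13k^3$ rounds. With exact gradients, the error after $N$ rounds is therefore $\exp(-\Omega(N^{1/3}))$. With stochastic gradients, let each node average $\lceil\alpha\sigma_g^2/(n\mu\varepsilon)\rceil$ independent samples per iteration. The mean-square error is then $O(\varepsilon)$ after $O(\log(1/\varepsilon))$ iterations and $O(\log^3(1/\varepsilon))$ rounds. The constants in these counts depend on the problem, the steplength and the network.

Our last result shows that the square root in Theorem~\ref{thm:shaped} is not an artifact of the filters~\eqref{eq:filters}. Its proof adapts the logarithmic integral constraint familiar from noise shaping~\cite{gerzon} to a finite window.

\begin{thm}\textbf{(Limit of noise shaping)}\label{thm:limit}
Run Algorithm~\ref{alg} with $\*W=\*M$, any filter $h$ with $h_0=1$ and $\|h\|_1\le K$ for some $K>1$, and any probability vector $\phi$ with $\deg\phi\le t/2$. There is an instance with identical functions on $\R^3$ and exact gradients such that, for all $k$,
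\[
\|\bar x_k-x^\star\|^2\ge\frac{C_\kappa\sigma_c^2}{16K^2}\exp\big(-8\sqrt{t\ln K}\big).
\]
\end{thm}

\begin{proof}
Let $\epsilon=\sum_{s<t}|(\phi\ast h)_s|$. Take $f_i=f_\circ$, the unit vectors $v_i^\circ$ from the proof of Theorem~\ref{thm:lower}, and the errors
\[
\eta^{t-s}_{i,k}=-\sigma_c\operatorname{sign}\big((\phi\ast h)_s\big)\,(0,v_i^\circ),\qquad0\le s<t.
\]
In~\eqref{eq:e} we then have $\*P=\*M$ and $e_{i,k}=(0,\epsilon\sigma_cv_i^\circ)$. By Lemma~\ref{lem:cone}(b), the points $x_{i,k}=\epsilon\sigma_c(\sqrt{C_\kappa},v_i^\circ)$ form a constant solution of~\eqref{eq:rec}. For this solution, $\|\bar x_k-x^\star\|^2=C_\kappa\epsilon^2\sigma_c^2$. It remains to bound $\epsilon$ from below.

Fix $\varrho\in(0,1)$ and $y>0$. On the circle $|z|=\varrho$ we have $|\phi(z)h(z)|\le\epsilon+K\varrho^t$. Let $\mathcal P$ be the harmonic measure of this circle seen from the point $\varrho\eu^{-y}$. Its density with respect to the uniform measure is the Poisson kernel, which is at most $\coth(y/2)\le1+2/y$. Since $\ln|\phi|$ is subharmonic and $\phi$ is a probability vector,
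\[
\int\ln|\phi|\,d\mathcal P\ge\ln\phi(\varrho\eu^{-y})\ge\frac t2(\ln\varrho-y).
\]
The function $\ln K-\ln|h|$ is nonnegative on the circle. Its uniform mean is at most $\ln K$, because $\ln|h|$ is subharmonic and $h(0)=1$. Therefore
\[
\int\ln|h|\,d\mathcal P\ge\ln K-\Big(1+\frac2y\Big)\ln K=-\frac2y\ln K .
\]
Adding the two bounds and choosing $y=2\sqrt{(\ln K)/t}$ gives
\[
\epsilon+K\varrho^t\ge\varrho^{t/2}A,\qquad A=\exp\big(-2\sqrt{t\ln K}\big).
\]
The choice $\varrho^{t/2}=A/(2K)$ yields $\epsilon\ge A^2/(4K)$, as required.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For positive semidefinite consensus matrices, the communication error of S-NEAR-DGD is $O(\kappa\sigma_c^2)$ when message errors are unbiased, however poorly the network is connected. Arbitrary errors cost at most a logarithm in the number of consensus rounds. As the steplength tends to zero, the constant $C_\kappa\Gamma_t$ is exact on all such networks for $t=1$, and on walk-regular networks for every $t$. Tuning $\alpha$ and $t$ cannot remove this error, but local noise shaping removes it with the same quantizer.

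Two questions remain open. We have not found the exact constant on irregular networks for $t>1$. Also, methods that rescale their messages converge linearly in the number of rounds, whereas our guarantee for NS-NEAR-DGD$^+$ is linear only in the number of gradient evaluations. Theorem~\ref{thm:limit} limits time-invariant filters, and we do not know whether nonlinear or time-varying encoders can close this gap while keeping update~\eqref{eq:cons}.

\end{document}
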